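\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Rfix}{\mathfrak R^{\mathrm{fix}}}
\newcommand{\Rad}{\mathfrak R^{\mathrm{ad}}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\SQ}{SQ}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\Var}{Var}

\title{On Unknown Manipulation Graphs in Online Strategic Classification}
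\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online strategic classification, a learner publishes a classifier, an agent moves along a manipulation graph in order to be accepted, and the learner sees the agent's label and final position. When the graph is known, a randomized learner attains the non-strategic regret $O(\sqrt{T\log|\mc H|})$ \citep{hms}. We study agnostic learning when nothing is known about the graph except a bound $\Delta$ on its out-degree.

We first show that every class of finite Littlestone dimension $d$ still admits sublinear regret. For $\Delta\ge2$, the optimal regret in the worst case over such classes is $\Theta(\min\{T,\Delta^{d/(d+2)}T^{(d+1)/(d+2)}\})$, with absolute constants. Up to a factor $\log T$, this remains true when an adaptive adversary gives every agent its own set of moves.

Our main result determines which classes avoid this curse of dimensionality. For every fixed $\Delta\ge1$, a family of classes can be learned in polynomially many rounds if and only if it has polynomial Littlestone dimension and is agnostically learnable from \emph{statistical queries} under every known marginal. For i.i.d.\ agents, the same holds with the VC dimension. In particular, one unknown move per agent makes majority votes of $n$ binary features require $2^{\Omega(n)}$ rounds to reach an average regret that $O(n^3)$ rounds achieve when the graph is known. All our lower bounds are information-theoretic.
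\end{abstract}

\section{Introduction}

People who are judged by a published rule adjust what they report so that the rule accepts them. Strategic classification asks how to learn an accurate rule in spite of this \citep{hardt}. A standard way to describe the available adjustments is a \emph{manipulation graph}, with an edge from $x$ to $x'$ when an agent with features $x$ can present $x'$. In the online problem \citep{aby}, agents arrive one by one and the learner sees their features only after they have moved. Its benchmark is the best hypothesis in a class $\mc H$, evaluated as if the agents had responded to that hypothesis.

If the graph is known, manipulation costs remarkably little. \citet{hms} obtain regret $O(\sqrt{T\log|\mc H|})$, the optimal rate for non-strategic agents. Their learner uses the fact that a rejected agent has not moved. It looks up this agent's neighbors and computes what every hypothesis would have done.

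A lender, however, rarely has a list of the changes that each applicant could make. Without the graph, observing an agent does not tell the learner how that agent would have responded to another rule. One can treat every hypothesis as a bandit arm, but this costs $\sqrt{T|\mc H|}$ and says nothing about infinite classes. \citet{cmms} asked whether learnable classes stay learnable under manipulation. For unknown graphs, their results and those of \citet{ayz} need a known finite family of candidate graphs, and their agnostic guarantees multiply the optimal loss by the degree. So the first question is:
\begin{center}
\textbf{What regret is achievable when only the degree of the graph is known?}
\end{center}

A sublinear rate is of little use if it takes effect only after exponentially many rounds. With a known graph, any class of size $2^{\mathrm{poly}(n)}$ reaches average regret $\eps$ within $\mathrm{poly}(n,1/\eps)$ rounds. The second question is how much of this depends on knowing the graph:
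\begin{center}
\textbf{Which classes can be learned in polynomially many rounds without the graph?}
\end{center}

We answer both questions. Sublinear regret is achievable exactly for the classes of finite Littlestone dimension, as in the non-strategic setting. For dimension $d$ and degree $\Delta\ge2$, the optimal worst-case regret is
\[
\Theta\Big(\min\Big\{T,\ \Delta^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}\Big\}\Big)
\]
(Theorems~\ref{thm:wc-upper} and~\ref{thm:wc-lower}). In terms of the size of the class, the bandit rate $\sqrt{T|\mc H|}$ cannot be improved even when the graph is a matching (Theorem~\ref{thm:finite}).

The answer to the second question is an equivalence with the statistical query (SQ) model of \citet{kearns}. A family of classes is learnable in polynomially many rounds without the graph if and only if it has polynomial Littlestone dimension and is agnostically SQ learnable under every known marginal (Theorem~\ref{thm:main}). Informally, hiding the graph turns the learner's examples into statistical queries. The positive direction holds for every constant degree, with adaptive and agent-specific moves. The negative direction needs only a fixed graph of out-degree one on the original feature space. Thus agnostic SQ lower bounds, usually read as evidence of computational hardness, become unconditional lower bounds on the number of rounds. Throughout, we count rounds and queries and place no limit on computation.

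\subsection{Related work}

\paragraph{Known manipulation graphs.}
\citet{aby} introduced the online problem on graphs and showed that sublinear regret requires randomization. \citet{cmms} and \citet{ayz} treated infinite classes, and \citet{hms} found the optimal agnostic rate for finite classes. From the last paper we borrow the shifted loss \eqref{eq:shift}, the use of rejections to identify original features, and the outline of the Hedge analysis.

\paragraph{Unknown manipulations.}
For a finite family $\mc G$ of candidate graphs, \citet{cmms} prove a realizable mistake bound of $O(d\Delta\log\Delta+\log|\mc G|)$ when original features are shown in advance. They also give an agnostic PAC guarantee with a multiplicative loss of order $\Delta$. \citet{ayz} give deterministic learners for a known family that see only manipulated features. \citet{lub} study families of graphs under a different loss. Our model of agents is that of \citet{sbm}, who prove $\tilde\Omega(|\mc H|)$ realizable lower bounds without limiting the number of moves. Geometric models, in which responses follow from convex costs or norms, are studied by \citet{dong}, \citet{clp} and \citet{abbn}.

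\paragraph{Statistical queries.}
Statistical dimensions originate with \citet{bfjkmr}. \citet{feldman12} characterized distribution-specific agnostic SQ learning, and Definition~\ref{def:sq} is a form of the average discrimination used by \citet{feldman17}. The link between this quantity and SQ learning is therefore essentially known; we prove the version we need. Its duality with low-norm approximation is familiar from communication complexity \citep{ls} and local privacy \citep{enu}. Equivalences with the SQ model are known for restricted attention \citep{bd}, local privacy \citep{klnrs} and limited communication \citep{svw}. To our knowledge, the connection to strategic behavior is new.

\paragraph{Online learning tools.}
Our experts follow \citet{bps}, and building them on a random subsample follows \citet{abdmny}. We use the proper learner of \citet{hlm} and standard bandit algorithms as black boxes. Random isolation goes back to \citet{vv}, and optimistic corrections of loss estimates to \citet{acfs}.

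\section{Model}

\subsection{Strategic classification}

Let $\mc X$ be a countable feature space, $\mc Y=\{-1,+1\}$, and $\mc H\subseteq\mc Y^{\mc X}$ a nonempty class. Fix an integer $\Delta\ge1$ and put $k:=\Delta+1$. Logarithms are natural. An \emph{agent} is a triple $(x,N,y)$ consisting of original features $x$, a set $N\ni x$ of at most $k$ reachable points, and a label $y$. In a manipulation graph $G$, the set $N$ is the closed out-neighborhood $N_G[x]$.

\begin{definition}[Response and strategic loss]
Given a classifier $f\in\mc Y^{\mc X}$, the agent $(x,N,y)$ reports $z=x$ if $f(x)=+1$ or if $f$ is negative on all of $N$. Otherwise it reports some $z\in N$ with $f(z)=+1$. The loss of $f$ is $\Ind\{f(z)\ne y\}$.
\end{definition}

Write $r_f(v):=(1-f(v))/2$ for the indicator that $f$ rejects $v$. The loss on the agent $(x_t,N_t,y_t)$ does not depend on how ties are broken, and equals
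\begin{equation}\label{eq:shift}
\ell_t(f)=\Ind\{y_t=-1\}+s_t(f),\qquad s_t(f):=y_t\prod_{v\in N_t}r_f(v).
\end{equation}
We extend functions of a classifier to distributions over classifiers by averaging.

\subsection{Online learning with strategic agents}

The learner knows only $\mc H$, $\Delta$ and the horizon $T$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner chooses a distribution $\mc D_t$ over $\mc Y^{\mc X}$.
\item The adversary chooses an agent $(x_t,N_t,y_t)$.
\item A classifier $f_t\sim\mc D_t$ is drawn and shown to the agent, who reports $z_t$.
\item The learner observes $(z_t,y_t)$ and suffers $\ell_t(f_t)$.
\end{enumerate}
The expected regret is $\E[\sum_t\ell_t(f_t)-\min_{h\in\mc H}\sum_t\ell_t(h)]$. We consider two adversaries.

The \emph{fixed-graph} adversary chooses in advance a graph $G$ of out-degree at most $\Delta$, an order on $\mc X$ for breaking ties, and the sequence $(x_t,y_t)$, and sets $N_t=N_G[x_t]$. The \emph{adaptive} adversary chooses each agent freely, knowing the past and $\mc D_t$, and breaks ties after seeing $f_t$. We denote the two minimax regrets by
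\[
\Rfix_T(\mc H,\Delta)\ \le\ \Rad_T(\mc H,\Delta).
\]
If $\ldim(\mc H)\ge T$, then a random path in a shattered tree, played on the empty graph, gives
\begin{equation}\label{eq:ldim}
\Rfix_T(\mc H,\Delta)\ge T/2.
\end{equation}

\subsection{Statistical queries}

For a finitely supported distribution $\mu$ on $\mc X$, let $\inner fg_\mu:=\E_{v\sim\mu}[f(v)g(v)]$. The following quantity is large when labels can correlate with a random hypothesis while being nearly uncorrelated with each fixed function.

\begin{definition}[Statistical dimension]\label{def:sq}
A \emph{witness} for $\mc H$ consists of finitely supported distributions $\pi$ on $\mc H$ and $\mu$ on $\mc X$, and a function $\psi_h:\mc X\to[-1,1]$ for each $h$ in the support of $\pi$. Its \emph{correlation} and \emph{visibility} are
\[
\cor:=\E_{h\sim\pi}\inner{\psi_h}h_\mu,\qquad
\vis:=\max_{g:\mc X\to[-1,1]}\E_{h\sim\pi}\big|\inner{\psi_h}g_\mu\big|.
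\]
For $\eps\in(0,1]$, let $\SQ(\mc H,\eps)\in[1,\infty]$ be the supremum of $1/\vis$ over witnesses with $\cor\ge\eps$.
\end{definition}

A statistical query to a distribution of pairs $(v,y)$ is a function $\phi:\mc X\times\mc Y\to[-1,1]$. The answer is any number within a given tolerance of $\E[\phi(v,y)]$. There is no manipulation in this model.

A sequence of classes $(\mc H_n)_{n\ge1}$ is \emph{agnostically SQ learnable under known marginals} if there is $L=\mathrm{poly}(n,1/\eps)$ with the following property. For all $n$, $\eps$ and finitely supported $\mu$, there is a deterministic algorithm that makes at most $L$ queries of tolerance $1/L$ and, on every distribution with marginal $\mu$, outputs a classifier whose error exceeds the best in $\mc H_n$ by at most $\eps$.

\section{Overview of Results}

\subsection{Worst-case regret}\label{sec:worst}

\subsubsection{Upper Bound}

\begin{theorem}\label{thm:wc-upper}
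Let $d,\Delta\ge1$ and $\ldim(\mc H)\le d$. Then, with absolute constants,
\[
\Rfix_T(\mc H,\Delta)=O\Big(\Delta^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\Big),\qquad
\Rad_T(\mc H,\Delta)=O\Big(\Delta^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\log (2T)\Big).
\]
\end{theorem}

Together with \eqref{eq:ldim}, this shows that sublinear regret is achievable if and only if $\ldim(\mc H)<\infty$. The proof uses two devices, which we need again in Section~\ref{sec:poly}.

\paragraph{Probes.}
The all-positive classifier reveals $x_t$ and nothing else about $N_t$. We explore by making agents move. A \emph{probe} is a random classifier that accepts each point independently with probability $1/k$. If $v$ is the only accepted point of $N_t$, then the agent must report $v$. Hence under a probe, however ties are broken,
\begin{equation}\label{eq:probe}
\Pr[z_t=v]\ \ge\ \frac1k\Big(1-\frac1k\Big)^{k-1}\ \ge\ \frac1{3k}\qquad\text{for every }v\in N_t.
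\end{equation}

\paragraph{Followers.}
A \emph{base learner} maps each finite sequence of labeled points to a finitely supported distribution $\xi$ over classifiers. It \emph{fails} on a next example $(v,b)$ if $\Pr_{f\sim\xi}[f(v)\ne b]>\theta$. We call it a $(\theta,m)$-learner if it fails at most $m$ times on every sequence consistent with some $h\in\mc H$. For $\ldim(\mc H)\le d$ we use two known examples.
\begin{itemize}
\item The Standard Optimal Algorithm (SOA) is a $(0,d)$-learner whose outputs are single classifiers \citep{littlestone}.
\item For each $\theta\in(0,1/2)$ there is a $(\theta,m)$-learner with $m=O(\frac d\theta\log\frac1\theta)$ whose outputs are supported on $\mc H$ \citep[Theorem~4]{hlm}.
\end{itemize}
On inconsistent inputs, let both output a fixed member of $\mc H$.

The \emph{follower} of $h\in\mc H$ is a copy of the base learner that receives $(z_t,h(z_t))$ whenever round $t$ is a probe and the copy fails on this example. It receives at most $m$ examples. Let $\xi^h_t$ be its output at the start of round $t$. Let $\Bad(h)$ count the rounds $t$ in which it would fail on $(v,h(v))$ for some $v\in N_t$.

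\begin{lemma}\label{lem:follow}
Suppose each round is a probe with probability $p$, independently of the past and of the current agent. Then $\sum_t\ell_t(\xi^h_t)\le\sum_t\ell_t(h)+k\theta T+\Bad(h)$ for every $h\in\mc H$. Moreover,
\[
\E[\Bad(h)]\le\frac{3km}p\ \text{ for each fixed }h,\qquad
\E\Big[\max_{h\in\mc H}\Bad(h)\Big]\le\frac{6k}p\big(m+d\log(kT+1)\big).
\]
\end{lemma}

Algorithm~\ref{alg:bandit} runs a bandit algorithm over all possible followers.

\begin{algorithm}[ht]
\caption{Probe-Bandit}\label{alg:bandit}
\DontPrintSemicolon
Set $Q\gets(k^2T)^{1/(d+2)}$, $p\gets\min\{1,dQ/(20T)\}$ and $L\gets\lceil6pT\rceil$.\;
For each $K\subseteq[L]$ with $|K|\le d$, create an expert holding a fresh copy of SOA.\;
\For{$t\gets1$ \KwTo $T$}{
The bandit algorithm selects an expert.\;
\eIf{an independent coin of bias $p$ lands heads}{
Play a probe and report loss $0$ to the bandit algorithm.\;
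If this is the $i$th probe, each expert with $i\in K$ receives $z_t$, labeled opposite to that expert's current prediction.\;
}{
Play the selected expert's classifier and report its loss to the bandit algorithm.\;
}
}
\end{algorithm}

\paragraph{Proof (sketch).}
There are at most $Q^d$ experts, so the bandit algorithm has regret about $\sqrt{TQ^d}$. By Lemma~\ref{lem:follow}, some expert is within $O(kT/Q)$ of the best hypothesis. The choice of $Q$ balances these terms, and the cost of the probes is no larger. Appendix~\ref{app:A} has the full proofs for this section.

\subsubsection{Lower Bounds}\label{sec:wc-lower}

Algorithm~\ref{alg:bandit} ignores the reported features when it compares experts. In the worst case, nothing is lost by this.

\begin{theorem}\label{thm:wc-lower}
For all $d,T\ge1$ and $\Delta\ge2$, there is a finite class with $\ldim(\mc H)\le d$ and
\[
\Rfix_T(\mc H,\Delta)=\Omega\Big(\min\Big\{T,\ \Delta^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\Big\}\Big),
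\]
with an absolute constant. This holds even if the graph is an undirected forest of maximum degree at most $\Delta$ and the learner is told every $x_t$ in advance.
\end{theorem}

\paragraph{Construction.}
Put $\kappa:=\Delta-1$. Let $q$ be the least power of two with $q\ge4\kappa$ and $q^{d+2}\ge128\kappa^2T$, and let $V:=\mathbb F_q^d$. The feature space is $[T]\times(V\cup\{\mathsf s,\mathsf e\})$. Round $t$ uses only the $t$th copy, so we omit the first coordinate. For each affine hyperplane $h\subseteq V$, the class has a hypothesis, also called $h$, that accepts exactly $h\cup\{\mathsf e\}$ in every copy.

\paragraph{Adversary.}
Draw a uniformly random hyperplane $h$. Every agent starts at $\mathsf s$. Independently for each round, let $B$ consist of $\kappa$ independent uniform points of $V$, and choose the label and the neighbors of $\mathsf s$ as follows.
\begin{center}
\begin{tabular}{ccl}
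\hline
probability & label & neighbors of $\mathsf s$\\ \hline
$2/8$ & $-1$ & none\\
$1/8$ & $+1$ & none\\
$2/8$ & $+1$ & $\mathsf e$\\
$1/8$ & $-1$ & $B$\\
$2/8$ & $+1$ & $B$, and also $\mathsf e$ if $B\cap h=\emptyset$\\ \hline
\end{tabular}
\end{center}
Ties are broken by a fixed order in which $\mathsf e$ comes after $V$. The graph is a disjoint union of stars.

\paragraph{Proof (sketch).}
A learner with small regret must reject $\mathsf s$ and accept $\mathsf e$. Accepting points of $V$ then admits negative agents, and it helps only those positive agents who cannot reach $\mathsf e$. An agent who moves into $V$ does not reveal whether it could have reached $\mathsf e$. So $h$ affects only the frequencies of the reports $\mathsf s$ and $\mathsf e$. Every subset of $V$ meets almost all hyperplanes in nearly the same number of points, and we deduce that each unit of regret buys $O(\kappa/q^{d+1})$ information about $h$. The learner pays about $q^{d+1}/\kappa$ to find $h$, or about $\kappa T/q$ for not finding it.

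\medskip
A simpler construction shows that the rate of \citet{hms} needs the graph even at degree one.

\begin{theorem}\label{thm:finite}
For $n\ge2$ and $\Delta\ge1$, the supremum of $\Rfix_T(\mc H,\Delta)$ over classes of size $n$ is $\Theta(\min\{T,\sqrt{Tn}\})$. The lower bound holds even if the graph is a matching.
\end{theorem}

\subsection{Polynomial regret}\label{sec:poly}

We now turn from the worst case to individual classes. A regret bound for a sequence $(\mc H_n)$ is \emph{polynomial} if it is at most $\mathrm{poly}(n)\,T^{1-c}$ for all $n$ and $T$, where $c>0$ depends on neither. Such a bound gives average regret $\eps$ after $\mathrm{poly}(n,1/\eps)$ rounds. The following is our main theorem.

\begin{theorem}\label{thm:main}
For every sequence of classes $(\mc H_n)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Rad_T(\mc H_n,\Delta)$ is polynomial for every fixed $\Delta$.
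\item[(b)] $\Rfix_T(\mc H_n,1)$ is polynomial.
\item[(c)] $\ldim(\mc H_n)\le\mathrm{poly}(n)$ and $\SQ(\mc H_n,\eps)\le\mathrm{poly}(n,1/\eps)$.
\item[(d)] $\ldim(\mc H_n)\le\mathrm{poly}(n)$ and $(\mc H_n)$ is agnostically SQ learnable under known marginals.
\end{enumerate}
\end{theorem}

For example, the class of classifiers with at most $n$ positive points has Littlestone dimension at most $n$ and $\SQ\le4\sqrt n/\eps$ (Appendix~\ref{app:examples}). Its regret exponent is therefore independent of $n$, in contrast to Theorem~\ref{thm:wc-lower}. There is also a distributional version.

\begin{corollary}\label{cor:pac}
Fix $\Delta\ge1$. Suppose agents, each with a tie-breaking order, are drawn i.i.d.\ from an unknown distribution, and the learner outputs a classifier after the interaction. Expected excess strategic loss $\eps$ is achievable in $\mathrm{poly}(n,1/\eps)$ rounds if and only if $\vc(\mc H_n)\le\mathrm{poly}(n)$ and $\SQ(\mc H_n,\eps)\le\mathrm{poly}(n,1/\eps)$.
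\end{corollary}

Both statements follow from two bounds that hold for every class. The full proofs are in Appendix~\ref{app:B}.

\subsubsection{Upper Bound}

\begin{theorem}\label{thm:sq-upper}
Let $\ldim(\mc H)\le d$ with $d\ge1$, and let $\delta\in(0,1/2)$. Define $\Lambda_0:=1$ and $\Lambda_i:=\Lambda_{i-1}\SQ(\mc H,\delta/\Lambda_{i-1})$ for $i\in[\Delta]$, and suppose these numbers are finite. Then
\[
\Rad_T(\mc H,\Delta)\ \le\ 6k\delta T+2^{O(\Delta)}\,\frac{d\,\Lambda_\Delta^2}{\delta^4}\,\log(2T).
\]
\end{theorem}

For $\Delta=1$, the quantity $\Lambda_\Delta$ is simply $\SQ(\mc H,\delta)$. For larger $\Delta$ the recursion preserves polynomial bounds, but the degree of the polynomial grows exponentially in $\Delta$. We do not know the optimal dependence on $\Delta$.

\paragraph{Our approach.}
We want a single round to estimate the losses of many hypotheses at once. Duality lets us approximate a typical hypothesis by a signed average of common test functions. Two obstacles remain. The loss \eqref{eq:shift} is a product over a set that we do not see. Also, the approximation is accurate only on average over the current weights, so the adversary can choose points at which it is poor for the best hypothesis.

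The following lemma deals with the first obstacle. It also gives the approximation error a form that deals with the second.

\begin{lemma}\label{lem:test}
Let $C:=4\cdot17^\Delta\Lambda_\Delta$, and let $\pi$ be a finitely supported distribution on $\mc H$. There are a random classifier, called the \emph{test} for $\pi$, and numbers $\beta(h,v)\in[0,\Lambda_\Delta]$ with
\[
\E_{h\sim\pi}\,\beta(h,v)\le\delta/2\qquad\text{for every }v\in\mc X,
\]
such that the following holds. From its own randomness and the report of any agent $(x,N,y)$ to the test, the learner can compute $\widehat F(h)\in[-C,C]$ for every $h$ in the support of $\pi$, with
\[
\Big|\E[\widehat F(h)]-\prod_{v\in N}r_h(v)\Big|\ \le\ \sum_{v\in N}\beta(h,v).
\]
\end{lemma}

The test mixes $\Delta$ independent test functions pointwise. Inclusion--exclusion then isolates the term in which every hidden point is seen by a different function, and the expectation of that term factorizes.

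\paragraph{The estimator.}
The error in Lemma~\ref{lem:test} is a sum over single points of $N$. By \eqref{eq:probe}, a probe overestimates such a sum by at most a factor $3k$. We give this overestimate to each hypothesis as a bonus:
\begin{equation}\label{eq:estimator}
\widehat s_t(h):=\frac1\delta\cdot\begin{cases}
y_t\widehat F_t(h)&\text{in a test round},\\
-3k\,\beta_t(h,z_t)&\text{in a probe round},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Here $\widehat F_t$ and $\beta_t$ are given by Lemma~\ref{lem:test} for the distribution $\pi_t$ in Algorithm~\ref{alg:hedge}.

\begin{algorithm}[ht]
\caption{Probe-Test-Hedge}\label{alg:hedge}
\DontPrintSemicolon
Take the $(\delta,m)$-learner supported on $\mc H$, and set $\eta\gets\delta^2/C^2$.\;
For each set $j$ of at most $m$ pairs $(t,b)\in[T]\times\mc Y$ with distinct times, create an expert holding a fresh copy of this learner.\;
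\For{$t\gets1$ \KwTo $T$}{
Let $\xi_{t,j}$ be the output of expert $j$.\;
Set $p_t(j)\propto\exp(-\eta\sum_{i<t}\widehat s_i(\xi_{i,j}))$ and $\pi_t\gets\sum_jp_t(j)\,\xi_{t,j}$.\;
Play a probe with probability $\delta$, the test for $\pi_t$ with probability $\delta$, and $f_t\sim\pi_t$ otherwise.\;
Observe $(z_t,y_t)$ and compute $\widehat s_t$ by \eqref{eq:estimator}.\;
Each expert $j$ that contains a pair $(t,b)$ receives $(z_t,b)$.\;
}
\end{algorithm}

\paragraph{Proof (sketch).}
Because of the bonus, $\widehat s_t(h)$ is at most $s_t(h)$ in expectation for every $h$, however poorly $h$ is approximated. On average over $\pi_t$, it falls short by at most $2k\delta$. These two inequalities let Hedge compete with its best expert. The experts include every follower, so Lemma~\ref{lem:follow} completes the proof.

\subsubsection{Lower Bound}

\begin{theorem}\label{thm:sq-lower}
For every class $\mc H$ and $\eps\in(0,1]$, if $512\,T^2<\eps^3\SQ(\mc H,\eps)$, then $\Rfix_T(\mc H,1)\ge\eps^2T/128$. The bound holds even for agents drawn i.i.d.\ on a fixed graph.
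\end{theorem}

\paragraph{Proof (sketch).}
Take a witness and draw $h\sim\pi$. An agent starts at $x\sim\mu$, can move to one point $b\sim\mu$, and has a label with mean $-\psi_h(x)\psi_h(b)$. The expected shifted loss of $f$ is then $-\inner{\psi_h}{r_f}_\mu^2$, so $h$ has an advantage of order $\eps^2$. The learner sees one of the two points, and about the other it learns at most whether $f$ rejects it. Averaging over the unseen point leaves a factor $\inner{\psi_h}{r_f}_\mu$ or $\inner{\psi_h}1_\mu$, and the visibility bounds both.

\begin{corollary}\label{cor:maj}
Let $\mc H_n$ consist of the majority votes of odd subsets of coordinates on $\{\pm1\}^n$. Then $\Rfix_T(\mc H_n,1)\ge T/(512n)$ for all $T\le2^{n/4}/(80n)$. The same holds for the class of all linear classifiers on $\{\pm1\}^n$.
\end{corollary}

Since $|\mc H_n|\le2^n$, the algorithm of \citet{hms} has regret $O(\sqrt{nT})$ on every known graph. Its average regret is below $1/(512n)$ after $O(n^3)$ rounds.

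\newpage
\appendix

\section{Proofs of Section~\ref{sec:worst}}\label{app:A}

The following conventions apply in both appendices. We write $\E_t$ and $\Pr_t$ for conditioning on everything before round $t$ and on the agent of round $t$. By Jensen's inequality,
\begin{equation}\label{eq:lse}
\E[e^{Z_j}]\le1\text{ for all }j\in[J]\quad\Longrightarrow\quad\E\big[\max_jZ_j\big]\le\log J.
\end{equation}
In each lower bound we draw a fixed-graph instance at random, independently of the learner, and bound the average regret. By conditioning on the learner's random seed, we may assume that the learner is deterministic.

\subsection{Proof of Lemma~\ref{lem:follow}}

In a round not counted by $\Bad(h)$, a classifier drawn from $\xi^h_t$ agrees with $h$ on all of $N_t$ with probability at least $1-k\theta$. It then has the same loss as $h$. This gives the first claim.

Let $b_t$ indicate that round $t$ is counted by $\Bad(h)$, and let $U_t$ indicate that the follower receives an example in round $t$. The value $b_t$ is determined by the past and the current agent. By \eqref{eq:probe},
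\begin{equation}\label{eq:update}
\E_t[U_t]\ge\frac p{3k}\,b_t.
\end{equation}
Since $\sum_tU_t\le m$, we get $\E[\Bad(h)]\le3km/p$.

For the uniform bound we use the cover of \citet{bps}, in the analysis only. List the points of $N_1,N_2,\dots,N_T$ consecutively, each set in a fixed order. The list has at most $kT$ entries. For $K\subseteq[kT]$ with $|K|\le d$, label the entries in turn. Each entry gets the prediction of SOA on the previously labeled entries, flipped if its position lies in $K$. The labels given to $N_t$ depend only on $K$ and $N_1,\dots,N_t$. For every outcome and every $h$, the set $K$ of positions where SOA errs on the labels of $h$ reproduces $h$ on the whole list.

For each fixed $K$, define a follower and indicators $b^K_t,U^K_t$ using these labels in place of $h$. Inequality \eqref{eq:update} still holds. With $\lambda:=p/(6k)$, it gives
\[
\E_t\big[2^{-U^K_t}\big]\le1-\lambda b^K_t\le e^{-\lambda b^K_t}.
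\]
So $Z_K:=\lambda\sum_tb^K_t-(\log2)\sum_tU^K_t$ satisfies $\E[e^{Z_K}]\le1$. There are at most $(kT+1)^d$ sets $K$, and \eqref{eq:lse} gives $\E[\max_KZ_K]\le d\log(kT+1)$. If $K$ reproduces $h$, then the two followers coincide and $Z_K\ge\lambda\Bad(h)-m$. The last claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:wc-upper}}

We use two guarantees for bandits with $J\ge2$ arms and losses in $[0,1]$. Against a loss table fixed in advance, expected regret $O(\sqrt{TJ})$ is achievable \citep{ab}. Against an adaptive adversary, Exp3.P has expected regret $O(\sqrt{TJ\log J})$ to the best arm in hindsight (\citealp{acfs}; \citealp[Section~3.2]{bcb}).

Put $R:=kT/Q=\sqrt{TQ^d}=k^{d/(d+2)}T^{(d+1)/(d+2)}$. Since $k\le2\Delta$, it suffices to prove the bounds $O(R)$ and $O(R\log(2T))$. If $Q\le20k$, then $T\le20R$ and both are trivial. So assume $Q>20k$. Then
\[
T=Q^{d+2}/k^2\ge Q^d\ge dQ\qquad\text{and}\qquad R\ge Q^d\ge dQ.
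\]
Hence $pT=dQ/20\ge d$ and $d\le L\le7pT$. The number of experts is
\[
J\le(eL/d)^d\le(7eQ/20)^d\le Q^d\le T.
\]

Let $M$ be the number of probes. In the bandit problem, an expert has loss $0$ in a probe round and the strategic loss of its classifier otherwise. Let $\mathrm{Reg}$ be the realized regret in this problem. If $M\le L$, then the follower of every $h$ is one of the experts. Lemma~\ref{lem:follow} with $(\theta,m)=(0,d)$ therefore gives, for every $h\in\mc H$,
\[
\sum_t\ell_t(f_t)-\sum_t\ell_t(h)\ \le\ M+\mathrm{Reg}+\Bad(h)+T\cdot\Ind\{M>L\}.
\]
We have $\E[M]=pT\le R$. As $L\ge6pT$, a Chernoff bound gives $\Pr[M>L]\le2^{-L}\le1/L$. So the last term has expectation at most $1/p\le20R$.

Against the fixed-graph adversary, the best $h$ is not random, and $\E[\Bad(h)]\le3kd/p=60R$. The coins and the probe classifiers determine the entire loss table, and they are independent of the bandit algorithm's randomness. Conditioning on them gives $\E[\mathrm{Reg}]=O(\sqrt{TJ})=O(R)$.

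Against the adaptive adversary, use Exp3.P and the uniform bound of Lemma~\ref{lem:follow}. Since $J,k\le T$, both terms are $O(R\log(2T))$. \qed

\subsection{Proof of Theorem~\ref{thm:wc-lower}}

We use the construction of Section~\ref{sec:wc-lower}. To bound the Littlestone dimension, consider the non-strategic learner that, on $V$, accepts the affine hull of the positive points seen so far. Each mistake raises the dimension of the hull, which starts at $-1$ and never exceeds $d-1$. So $\ldim(\mc H)\le d$.

\paragraph{Step 1: regret in one round.}
Let $\eps:=1-(1-1/q)^\kappa$ be the probability that $B$ meets a given hyperplane. Then $\kappa/(2q)\le\eps\le\kappa/q\le1/4$. Call $f$ \emph{regular} in the current round if it rejects $\mathsf s$ and accepts $\mathsf e$. For regular $f$ with accepted set $S\subseteq V$, define
\[
c(f):=\Pr[B\cap S\ne\emptyset],\qquad\gamma_h(f):=\Pr[B\cap S\ne\emptyset\text{ and }B\cap h\ne\emptyset].
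\]
For irregular $f$, put $c(f):=1$ and $\gamma_h(f):=0$.

A regular $f$ has expected loss $(1+c+2(\eps-\gamma_h))/8$. In particular, $h$ has expected loss $(1+\eps)/8$. An irregular $f$ has expected loss at least $3/8$: it either accepts all negative agents, or it rejects the agents in the second and third rows of the table. In every case,
\begin{equation}\label{eq:gap}
8\,\E[\ell_t(f)-\ell_t(h)\mid h]\ \ge\ \eps+c(f)-2\gamma_h(f)\ \ge\ 0,
\end{equation}
where the last step uses $\gamma_h\le\min\{\eps,c\}$.

\paragraph{Step 2: dependence on the hyperplane.}
Let $\bar\gamma(f):=\E_h\gamma_h(f)$. We claim that for every $f$,
\begin{equation}\label{eq:var}
\bar\gamma(f)\le c(f)/4,\qquad\Var_h\gamma_h(f)\le\kappa\,c(f)/q^{d+1}.
\end{equation}
Both bounds are trivial for irregular $f$. The first holds in general because a fixed $B$ meets a random hyperplane with probability at most $\kappa/q\le1/4$.

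For the second, let $s:=|S|/q^d$ and $a_h:=|S\cap h|/q^d$. A point lies in $h$ with probability $1/q$. Two distinct points both lie in $h$ with probability $\frac1q\cdot\frac{q^{d-1}-1}{q^d-1}\le q^{-2}$. The covariances are thus nonpositive, and $\Var_ha_h\le s/q^{d+1}$. Now
\[
\gamma_h(f)=\eps-(1-s)^\kappa+(1-s-1/q+a_h)^\kappa,
\]
and the last base lies in $[0,1-s]$. So $\gamma_h$ is a $\kappa(1-s)^{\kappa-1}$-Lipschitz function of $a_h$, and
\[
\Var_h\gamma_h(f)\le\frac{\kappa^2(1-s)^{2\kappa-2}s}{q^{d+1}}\le\frac{\kappa\,c(f)}{q^{d+1}}.
\]
The last step holds because $\kappa s(1-s)^{\kappa-1}$ is the probability that exactly one of the $\kappa$ draws lies in $S$.

\paragraph{Step 3: information in one round.}
Let $P_h$ be the law of the interaction given $h$. Let $P_0$ be its law when a fresh hyperplane is drawn in every round.

If $f$ is irregular, then no agent uses an edge to $\mathsf e$, so the law of $(z_t,y_t)$ does not depend on $h$. If $f$ is regular, an agent with $B\cap S\ne\emptyset$ reports the first point of $B\cap S$, whether or not it can reach $\mathsf e$. So only two probabilities depend on $h$:
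\[
\Pr[(\mathsf s,+1)]=\frac{1+2(\eps-\gamma_h)}8\ge\frac18,\qquad
\Pr[(\mathsf e,+1)]=\frac{2+2(1-c-\eps+\gamma_h)}8\ge\frac14.
\]
Under $P_0$, the same formulas hold with $\bar\gamma$. Bounding KL divergence by $\chi^2$ divergence, the contribution of this round to $\mathrm{KL}(P_0\,\|\,P_h)$ is at most
\[
\tfrac1{16}(\gamma_h-\bar\gamma)^2(8+4)\le(\gamma_h-\bar\gamma)^2.
\]

\paragraph{Step 4: stopping.}
Let $W:=\eps T$, and let $\tau\le T$ be the first $t$ with $\sum_{i\le t}(\eps+c(f_i))\ge W$. Whether $t<\tau$ is determined before the observation of round $t$. The observations of the rounds $t<\tau$ determine $f_1,\dots,f_\tau$. Let $P_0'$ and $P_h'$ be their laws. The chain rule, Step 3 and \eqref{eq:var} give
\[
\E_h\,\mathrm{KL}(P_0'\,\|\,P_h')\le\E_{P_0}\sum_{t<\tau}\Var_h\gamma_h(f_t)\le\frac{\kappa W}{q^{d+1}}\le\frac{\kappa^2T}{q^{d+2}}\le\frac1{128}.
\]
By the inequalities of Pinsker and Jensen, $\E_h\,\mathrm{TV}(P_0',P_h')\le1/16$.

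The variable $Y_h:=\sum_{t\le\tau}(\gamma_h(f_t)-\bar\gamma(f_t))$ lies in $[-W,W]$, and $\E_h\E_{P_0}Y_h=0$. Hence $\E_h\E_{P_h}Y_h\le W/8$. By \eqref{eq:gap} we may discard the rounds after $\tau$, and with \eqref{eq:var} we obtain
\[
8\,\E\sum_{t=1}^T\big(\ell_t(f_t)-\ell_t(h)\big)
\ge\E\sum_{t\le\tau}\big(\eps+c(f_t)-2\bar\gamma(f_t)\big)-2\,\E[Y_h]
\ge\frac W2-\frac W4.
\]
The regret is thus at least $W/32\ge\kappa T/(64q)$. The theorem follows from $\kappa\ge\Delta/2$ and $q\le2\max\{4\kappa,(128\kappa^2T)^{1/(d+2)}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

For the upper bound, run the algorithm of \citet{ab} with $\mc H$ as the set of arms.

For the lower bound, let $\mc X=[T]\times\{0,1\}\times\{\pm1\}^n$ and $h_i(t,j,v)=v_i$ for $i\in[n]$. Put $\alpha:=\frac18\min\{1,\sqrt{n/T}\}$ and draw $i$ uniformly. In round $t$, draw independent uniform $a,b\in\{\pm1\}^n$. The agent starts at $(t,0,a)$, its only neighbor is $(t,1,b)$, and its label has mean $-\alpha a_ib_i$.

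Fix $t$ and $f$. Let $m_j:=\E_v[r_f(t,j,v)]$ and $c_j(i):=\E_v[r_f(t,j,v)\,v_i]$ for uniform $v$. Bessel's inequality gives $\sum_ic_j(i)^2\le m_j(1-m_j)\le1/4$. The expected shifted loss of $f$ is $-\alpha c_0(i)c_1(i)$, and that of $h_i$ is $-\alpha/4$. The product $c_0(i)c_1(i)$ lies in $[-1/4,1/4]$, and its average over $i$ is at most $1/(4n)\le1/8$.

Let $P_i$ be the law of the interaction given $i$, and let $P_0$ be its law when the labels are fair coins. Given $f$, the report $z_t$ has the same distribution under both. Under $P_i$, the conditional mean of the label given $z_t$ has absolute value
\begin{itemize}
\item $0$ if the starting point is accepted;
\item $\alpha|c_1(i)|/m_1$ if the agent is rejected, which has probability $m_0m_1$;
\item $\alpha|c_0(i)|/m_0$ if the agent moves, which has probability $m_0(1-m_1)$.
\end{itemize}
The KL divergence from a fair sign to a sign of mean $u\in[-\frac12,\frac12]$ is $-\frac12\log(1-u^2)\le u^2$. On average over $i$, each round therefore contributes at most $2\alpha^2/n$ to $\mathrm{KL}(P_0\,\|\,P_i)$. So $\E_i\,\mathrm{TV}(P_0,P_i)\le\alpha\sqrt{T/n}\le1/8$.

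Under $P_0$, the classifier $f_t$ is independent of $i$. In the true interaction, its product $c_0(i)c_1(i)$ thus has expectation at most $\frac18+\frac12\cdot\frac18=\frac3{16}$. The regret is at least $\alpha T/16$. \qed

\section{Proofs of Section~\ref{sec:poly}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:test}}

We begin with the dual form of Definition~\ref{def:sq}.

\begin{lemma}\label{lem:dual}
Let $\Gamma=\SQ(\mc H,\eps)<\infty$, and let $\pi$ have finite support $\mc H_0\subseteq\mc H$. There is a finitely supported distribution of pairs $(u,g)\in\{\pm1\}^{\mc H_0}\times\{\pm1\}^{\mc X}$ with $\E[u]=0$ and $\E[g]=0$, such that $A(h,v):=\Gamma\,\E[u(h)g(v)]$ satisfies
\[
\E_{h\sim\pi}|A(h,v)-h(v)|\le\eps\qquad\text{for every }v\in\mc X.
\]
\end{lemma}

\begin{proof}
Call two points equivalent if each $h\in\mc H_0$ gives them the same label. Let the finite set $\mc X_0$ contain one point of each class. Among arrays indexed by $\mc H_0\times\mc X_0$, consider the compact convex sets
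\[
\mc K:=\Gamma\cdot\mathrm{conv}\{u\otimes g:\ u,g\text{ sign vectors}\},\qquad
\Theta:=\Big\{\vartheta:\ \sum_v\max_h|\vartheta(h,v)|\le1\Big\},
\]
and the payoff $\Phi(A,\vartheta):=\sum_v\E_{h\sim\pi}[\vartheta(h,v)(h(v)-A(h,v))]$. For fixed $A$,
\[
\max_{\vartheta\in\Theta}\Phi(A,\vartheta)=\max_{v\in\mc X_0}\E_{h\sim\pi}|h(v)-A(h,v)|.
\]
Every $\vartheta\in\Theta$ can be written as $\mu(v)\psi_h(v)$ for a witness $(\pi,\mu,\psi)$. By convexity, the maximum that defines $\vis$ is attained at a sign vector. Hence $\min_{A\in\mc K}\Phi(A,\vartheta)=\cor-\Gamma\vis$. This is at most $\eps$, since either $\cor<\eps$ or $\Gamma\vis\ge1\ge\cor$.

The minimax theorem now gives the required $A\in\mc K$ on $\mc X_0$. Extend each $g$ to be constant on equivalence classes. Finally, multiply $u$ and $g$ by a common independent fair sign, which centers both and preserves $A$.
\end{proof}

\paragraph{Step 1: the test.}
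For $i\in[\Delta]$, let $\Gamma_i:=\SQ(\mc H,\delta/\Lambda_{i-1})$, so that $\Lambda_i=\Gamma_1\cdots\Gamma_i$. Draw independent pairs $(u_i,g_i)$ from Lemma~\ref{lem:dual} with accuracies $\delta/\Lambda_{i-1}$, and let $A_i$ be the corresponding arrays. Independently, draw a uniformly random nonempty set $I\subseteq[\Delta]$. Put
\[
w_i(h):=1+2\Gamma_iu_i(h),\qquad\rho_i(v):=\frac{2-g_i(v)}4,\qquad\rho(v):=\frac1{|I|}\sum_{i\in I}\rho_i(v)\in\Big[\frac14,\frac34\Big].
\]
Given these choices, the test $f$ rejects each point $v$ independently with probability $\rho(v)$. On receiving the report $z$, the learner computes
\[
\widehat F(h):=\omega(h)\,\frac{r_f(z)\,r_h(z)}{\rho(z)},\qquad
\omega(h):=(2^\Delta-1)(-1)^{\Delta-|I|}\frac{|I|^\Delta}{\Delta!}\prod_{i=1}^\Delta w_i(h).
\]
Since $|w_i|\le3\Gamma_i$ and $\Delta^\Delta/\Delta!\le e^\Delta$, we have $|\widehat F(h)|\le4(6e)^\Delta\Lambda_\Delta\le C$.

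\paragraph{Step 2: the expectation.}
List $N\setminus\{x\}$ as $v_1,\dots,v_\Delta$, padding the list with a symbol $\bot$ if necessary. Set $\rho_i(\bot)=\rho(\bot)=r_h(\bot)=1$.

We have $r_f(z)=1$ exactly when $f$ rejects all of $N$, and in that case $z=x$. Averaging over $f$ alone therefore turns $\widehat F(h)$ into $\omega(h)\,r_h(x)\prod_j\rho(v_j)$. To average over $I$, we use the formula of \citet{ryser}:
\[
\sum_{\emptyset\ne I\subseteq[\Delta]}(-1)^{\Delta-|I|}\prod_{j=1}^\Delta\sum_{i\in I}\rho_i(v_j)=\sum_{\sigma}\prod_{i=1}^\Delta\rho_i(v_{\sigma(i)}),
\]
where $\sigma$ ranges over the permutations of $[\Delta]$. (Expand the left side as a sum over maps $j\mapsto i$; every map that is not onto cancels.) Averaging finally over the independent pairs $(u_i,g_i)$ gives
\begin{equation}\label{eq:perm}
\E[\widehat F(h)]=r_h(x)\cdot\frac1{\Delta!}\sum_\sigma\prod_{i=1}^\Delta a_i(h,v_{\sigma(i)}),\qquad a_i(h,v):=\E[w_i(h)\rho_i(v)].
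\end{equation}
Because $u_i$ and $g_i$ are centered, $a_i(h,\bot)=1$ and $a_i(h,v)=(1-A_i(h,v))/2$ for $v\in\mc X$. In particular $|a_i|\le\Gamma_i$.

\paragraph{Step 3: the error.}
Define
\[
\beta(h,v):=\frac1\Delta\sum_{i=1}^\Delta\Lambda_{i-1}\,|a_i(h,v)-r_h(v)|.
\]
Then $\beta(h,\bot)=0$. For $v\in\mc X$ we have $|a_i(h,v)-r_h(v)|=\frac12|A_i(h,v)-h(v)|\le\Gamma_i$. So $\beta(h,v)\le\Lambda_\Delta$, and Lemma~\ref{lem:dual} gives $\E_{h\sim\pi}\beta(h,v)\le\delta/2$.

For each $\sigma$, replace the factors $a_i$ by $r_h$ one at a time, starting from $i=\Delta$. This yields
\[
\Big|\prod_ia_i(h,v_{\sigma(i)})-\prod_jr_h(v_j)\Big|\le\sum_i\Lambda_{i-1}\big|a_i(h,v_{\sigma(i)})-r_h(v_{\sigma(i)})\big|.
\]
The average of the right side over $\sigma$ is $\sum_j\beta(h,v_j)\le\sum_{v\in N}\beta(h,v)$. With \eqref{eq:perm}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:sq-upper}}

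There are $J\le(2T+1)^m$ experts, where $m=O(d/\delta^2)$. All weights are positive, so each $\xi_{t,j}$ is supported within the support of $\pi_t$, and the estimates are well defined. Abbreviate $s_{t,j}:=s_t(\xi_{t,j})$ and $\widehat s_{t,j}:=\widehat s_t(\xi_{t,j})$.

\paragraph{Step 1: properties of the estimator.}
We have $3k\Lambda_\Delta\le C$, and the estimator vanishes outside test and probe rounds. So
\begin{equation}\label{eq:moment}
|\widehat s_{t,j}|\le C/\delta,\qquad\E_t[\widehat s_{t,j}^{\,2}]\le2C^2/\delta.
\end{equation}
By Lemma~\ref{lem:test}, the contribution of test rounds to $\E_t[\widehat s_t(h)]$ is within $\sum_{v\in N_t}\beta_t(h,v)$ of $s_t(h)$. By \eqref{eq:probe}, the contribution of probe rounds is at most $-\sum_{v\in N_t}\beta_t(h,v)$. Hence
\begin{equation}\label{eq:optimism}
\E_t[\widehat s_{t,j}]\le s_{t,j}\qquad\text{for every expert }j.
\end{equation}
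The bound $\E_{h\sim\pi_t}\beta_t(h,v)\le\delta/2$ holds at every point, including $z_t$. So in the other direction,
\begin{equation}\label{eq:bias}
\E_t[\widehat s_t(\pi_t)]\ge s_t(\pi_t)-\frac{k\delta}2-\frac{3k\delta}2=s_t(\pi_t)-2k\delta.
\end{equation}

\paragraph{Step 2: regret to the experts.}
Since $\eta=\delta^2/C^2$, we have $\eta|\widehat s_{t,j}|\le1$. We use $e^a\le1+a+a^2$ for $|a|\le1$. The logarithm of the total Hedge weight starts at $\log J$, and in round $t$ it increases by at most $-\eta\,\widehat s_t(\pi_t)+\eta^2\sum_jp_t(j)\widehat s_{t,j}^{\,2}$. It ends at no less than $-\eta\min_j\sum_t\widehat s_{t,j}$. Taking expectations and using \eqref{eq:moment},
\[
\E\Big[\sum_t\widehat s_t(\pi_t)-\min_j\sum_t\widehat s_{t,j}\Big]\le\frac{\log J}\eta+2\delta T.
\]
Next, \eqref{eq:moment} and \eqref{eq:optimism} give $\E_t[e^{\eta\widehat s_{t,j}}]\le1+\eta s_{t,j}+2\eta\delta\le e^{\eta(s_{t,j}+2\delta)}$. Applying \eqref{eq:lse} to $Z_j=\eta\sum_t(\widehat s_{t,j}-s_{t,j}-2\delta)$, we get
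\[
\E\Big[\max_j\sum_t(\widehat s_{t,j}-s_{t,j})\Big]\le\frac{\log J}\eta+2\delta T.
\]
Add these two bounds and \eqref{eq:bias}. The shift in \eqref{eq:shift} cancels, so
\[
\E\Big[\sum_t\ell_t(\pi_t)-\min_j\sum_t\ell_t(\xi_{t,j})\Big]\le\frac{2\log J}\eta+(2k+4)\delta T.
\]

\paragraph{Step 3: completing the proof.}
The learner's loss satisfies $\E_t[\ell_t(f_t)]\le\ell_t(\pi_t)+2\delta$. On every outcome, the follower of each $h$ coincides with the expert that lists the times and labels of its at most $m$ examples. Lemma~\ref{lem:follow} with $p=\theta=\delta$ thus bounds the expected regret by
\[
(3k+6)\delta T+\frac{2C^2m\log(2T+1)}{\delta^2}+\frac{6k}\delta\big(m+d\log(kT+1)\big).
\]
Since $k\ge2$, $m=O(d/\delta^2)$ and $C=4\cdot17^\Delta\Lambda_\Delta$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:sq-lower}}

Choose a witness with correlation at least $\eps$ and visibility $\nu<\eps^3/(512T^2)$. Positive correlation implies $\nu>0$. All inner products below are with respect to $\mu$.

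\paragraph{Step 1: removing heavy points.}
Call a point $v$ in the support of $\mu$ \emph{heavy} if $\mu(v)>2\nu/\eps$, and \emph{light} otherwise. Taking $g$ to be the indicator of $v$ shows that $\mu(v)\,\E_h|\psi_h(v)|\le\nu$. There are at most $\eps/(2\nu)$ heavy points. So if we set every $\psi_h$ to zero on them, the correlation remains at least $\eps/2$. The visibility remains at most $\nu$, because the change amounts to setting $g$ to zero on those points.

\paragraph{Step 2: the instance.}
Draw $h\sim\pi$. For each light $x$, independently draw $b(x)\sim\mu$ and set $N_G[x]=\{x,b(x)\}$. Other points have no outgoing edges. Given $h$ and $G$, the agents are i.i.d.: we draw $x_t\sim\mu$, and the label has mean $-\psi_h(x_t)\psi_h(b(x_t))$, taken to be $0$ if $x_t$ is heavy. No ties arise.

Consider also the \emph{ideal} process, in which $b(x_t)$ is drawn afresh in each round. The two processes can be coupled to agree unless some light point occurs twice among $x_1,\dots,x_T$. This has probability at most $\binom T2\cdot2\nu/\eps\le T^2\nu/\eps$. Steps 3 and 4 concern the ideal process.

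\paragraph{Step 3: the losses.}
For fixed $h$ and $f$, the independence of the two points and \eqref{eq:shift} show that $s_t(f)$ has expectation $-\inner{\psi_h}{r_f}^2$. (If the points coincide, we use $r_f^2=r_f$.) Moreover,
\[
-\E_h\inner{\psi_h}{r_h}=\tfrac12\,\E_h\big[\inner{\psi_h}h-\inner{\psi_h}1\big]\ge\tfrac12\big(\tfrac\eps2-\nu\big)\ge\tfrac\eps8.
\]
By Jensen's inequality, $\E[s_t(h)]\le-\eps^2/64$.

\paragraph{Step 4: the observations.}
Let $P_h$ be the law of the ideal process given $h$. Let $P_0$ be its law when the labels are fair coins, which does not involve $h$.

Fix $f$. A rejected point $z$ is reported when the agent starts at $z$ and has no accepted neighbor. An accepted point $z$ is reported when the agent starts at $z$, or starts at a rejected point whose neighbor is $z$. Summing the mean label over these cases, the one-round probabilities satisfy
\[
P_h(z,y)-P_0(z,y)=-\frac y2\,\mu(z)\psi_h(z)\Big(\inner{\psi_h}{r_f}+\Ind\{f(z)=+1\}\inner{\psi_h}1\Big).
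\]
The one-round total variation distance is therefore at most $\frac12(|\inner{\psi_h}{r_f}|+|\inner{\psi_h}1|)$. For every $f$, its average over $h$ is at most $\nu$.

Couple the two interactions round by round. The distance between the laws of the first $t-1$ observations is at most the $P_0$-expectation of the sum of the one-round distances. Its average over $h$ is thus at most $(t-1)\nu$.

Under $P_0$, the classifier $f_t$ is independent of $h$, so $\inner{\psi_h}{r_{f_t}}^2\in[0,1]$ has expectation at most $\nu$. In the ideal process its expectation is therefore at most $t\nu$, and $\E[s_t(f_t)]\ge-T\nu$.

\paragraph{Step 5: completing the proof.}
Passing back to the true process changes the expectation of $\ell_t(f_t)-\ell_t(h)$ by at most $2T^2\nu/\eps$. So for every $t\le T$,
\begin{equation}\label{eq:perround}
\E[\ell_t(f_t)-\ell_t(h)]\ge\frac{\eps^2}{64}-T\nu-\frac{2T^2\nu}\eps\ge\frac{\eps^2}{64}-\frac{3\eps^2}{512}\ge\frac{\eps^2}{128}.
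\end{equation}
Summing over $t$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Clearly (a) implies (b).

\paragraph{(b) implies (c).}
Suppose $\Rfix_T(\mc H_n,1)\le P(n)T^{1-c}$ for a polynomial $P\ge1$. By \eqref{eq:ldim}, $\ldim(\mc H_n)\le(2P(n))^{1/c}$. For $T=\lfloor(128P(n)/\eps^2)^{1/c}\rfloor+1$, the regret is less than $\eps^2T/128$. Theorem~\ref{thm:sq-lower} then gives $\SQ(\mc H_n,\eps)\le512T^2/\eps^3$.

\paragraph{(c) implies (a).}
Choose $a\ge1$ so that $\SQ(\mc H_n,\eps)\le(2n/\eps)^a$ for all $n$ and $\eps$. In Theorem~\ref{thm:sq-upper} we then have $2n\Lambda_i/\delta\le(2n\Lambda_{i-1}/\delta)^{a+1}$. So $\Lambda_\Delta\le(2n/\delta)^b$ with $b:=(a+1)^\Delta$. Let $c:=1/(2b+6)$ and $\delta:=T^{-c}/4$. For fixed $\Delta$, the regret is at most
\[
2kT^{1-c}+\mathrm{poly}(n)\,T^{1-2c}\log(2T)\le\mathrm{poly}(n)\,T^{1-c}.
\]

\paragraph{(d) implies (c).}
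Take a witness with $\cor\ge\eps$. Run the SQ algorithm for its marginal $\mu$ with accuracy $\eps/4$, using $L$ queries of tolerance $1/L$. Write each query as $\phi_0(v)+y\phi_1(v)$, where $|\phi_1|\le1$, and answer $\E_\mu[\phi_0]$. Let $f$ be the output.

Suppose the labels have conditional mean $\psi_h$. Our answers are valid unless $|\inner{\psi_h}{\phi_1}_\mu|>1/L$ for some query. By Markov's inequality, this has probability at most $L^2\vis$ over $h\sim\pi$. When the answers are valid, $\inner{\psi_h}f_\mu\ge\inner{\psi_h}h_\mu-\eps/2$. Averaging over $h$ gives $\eps\le\vis+\eps/2+2L^2\vis$. Hence $\SQ(\mc H_n,\eps)\le6L^2/\eps$.

\paragraph{(c) implies (d).}
Fix $\mu$ and let $\Gamma:=\SQ(\mc H_n,\eps/4)$. The class has an $\eps/4$-cover $\mc H_0\subseteq\mc H_n$ in $L^1(\mu)$ with $\log|\mc H_0|=O(\vc(\mc H_n)\log(2/\eps))$ \citep{haussler}, and $\vc\le\ldim$.

Repeat the minimax argument of Lemma~\ref{lem:dual} with hypotheses and points exchanged. That is, take arrays indexed by $\mc H_0$ and the support of $\mu$, the set $\Theta=\{\vartheta:\sum_h\max_v|\vartheta(h,v)|\le1\}$, and the payoff $\sum_h\E_{v\sim\mu}[\vartheta(h,v)(h(v)-A(h,v))]$. Each $\vartheta$ has the form $\pi(h)\psi_h(v)$, and so again defines a witness. We obtain $A=\Gamma\,\E[u\otimes g]$ with $\|A(h,\cdot)-h\|_{L^1(\mu)}\le\eps/4$ for every $h\in\mc H_0$.

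Draw $L$ independent pairs $(u_i,g_i)$, and let $\widehat A:=\frac\Gamma L\sum_iu_i\otimes g_i$. For each $h$, the distance $\|\widehat A(h,\cdot)-A(h,\cdot)\|_{L^1(\mu)}$ has mean at most $\Gamma/\sqrt L$, and changing one pair changes it by at most $2\Gamma/L$. By McDiarmid's inequality and a union bound, some sample of size $L=O(\Gamma^2\eps^{-2}\log(2|\mc H_0|))$ makes all these distances at most $\eps/4$.

Fix this sample and query each $y\,g_i(v)$ with tolerance $\eps/(4\Gamma)$. The answers determine $\E[y\,h(v)]$ to within $3\eps/4$ for every $h\in\mc H_0$. The hypothesis with the largest estimate has correlation within $3\eps/2+\eps/4<2\eps$ of the best in $\mc H_n$. Its excess error is thus at most $\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:pac}}

The bound on the VC dimension is necessary already when agents cannot move \citep{behw}. To see that the bound on $\SQ$ is necessary, regard the output after $T-1$ rounds as $f_T$. By \eqref{eq:perround}, expected excess loss below $\eps^2/128$ requires $\SQ(\mc H_n,\eps)\le512T^2/\eps^3$.

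For sufficiency, let $D:=\max\{1,\vc(\mc H_n)\}$ and begin with $L\ge2$ probes. The reports are i.i.d.\ from some distribution $\mu$. By \eqref{eq:probe}, a random agent satisfies $\Pr[N\cap S\ne\emptyset]\le3k\,\mu(S)$ for every $S\subseteq\mc X$.

Let $\mc H_0\subseteq\mc H_n$ contain one hypothesis for each labeling of the reports that $\mc H_n$ realizes. By Sauer's lemma, $|\mc H_0|\le(L+1)^D$. Fix $h^*\in\mc H_n$. Its representative in $\mc H_0$ differs from it on a set of expected $\mu$-measure $O(D\log L/L)$, by the bound for consistent learners \citep{behw}. The representative's expected strategic loss therefore exceeds that of $h^*$ by $O(kD\log L/L)$. This is at most $\eps/2$ for some $L=\mathrm{poly}(n,1/\eps)$.

Now $\ldim(\mc H_0)\le\log_2|\mc H_0|$ and $\SQ(\mc H_0,\cdot)\le\SQ(\mc H_n,\cdot)$. By the calculation showing that (c) implies (a), Algorithm~\ref{alg:hedge} on $\mc H_0$ reaches average regret $\eps/2$ in $\mathrm{poly}(n,1/\eps)$ further rounds. Output the classifier played in a uniformly random one of these rounds. Each $f_t$ is independent of the agent of round $t$, so the expected excess loss is at most $\eps$. \qed

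\subsection{Proof of Corollary~\ref{cor:maj} and the sparse example}\label{app:examples}

\paragraph{Majority votes.}
We use the correlation between majority and parity, as \citet{kkms} do. Choose an odd $j$ that maximizes $\binom nj$, so that $\binom nj\ge2^{n-1}/n$. Let $\mu$ be uniform on the cube, and let $\pi$ be uniform over the majority votes of $j$ coordinates. Let $\psi_h$ be the parity of the coordinates used by $h$, with the sign that makes $\inner{\psi_h}h_\mu$ positive. The correlation is the absolute value of the top Fourier coefficient of majority:
\[
\cor=\binom{j-1}{(j-1)/2}2^{-(j-1)}\ge\frac1{2\sqrt n}.
\]
Distinct parities are orthonormal, so the inequalities of Cauchy--Schwarz and Bessel give $\vis\le\binom nj^{-1/2}$. With $\eps=1/(2\sqrt n)$ we get
\[
\eps^3\SQ(\mc H_n,\eps)\ge\frac{2^{(n-1)/2}}{8n^2},
\]
which exceeds $512T^2$ whenever $T\le2^{n/4}/(80n)$. Theorem~\ref{thm:sq-lower} applies. The same witness serves for every larger class. \qed

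\paragraph{Sparse classifiers.}
Let $\mc H$ consist of the classifiers with at most $n$ positive points. Accepting only known positive points makes at most $n$ mistakes, so $\ldim(\mc H)\le n$. For any witness, the inequalities of Cauchy--Schwarz and Khintchine give
\[
\inner{\psi_h}h_\mu\le|\inner{\psi_h}1_\mu|+2\sqrt n\Big(\sum_v\mu(v)^2\psi_h(v)^2\Big)^{1/2}\le|\inner{\psi_h}1_\mu|+2\sqrt{2n}\;\E_g|\inner{\psi_h}g_\mu|,
\]
where $g$ is a uniformly random sign vector. Averaging over $h\sim\pi$ gives $\cor\le4\sqrt n\,\vis$. Hence $\SQ(\mc H,\eps)\le4\sqrt n/\eps$. \qed

\end{document}
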